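# PAC Learning in Turn-Based Stochastic Games with Private States: Linear Dependence on the State Space or on the Expected Conditional Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players must learn near-optimal strategies for a reachability objective in an unknown turn-based stochastic game with $S$ states and $A$ actions. Each player sees only its own states, and they do not communicate. Asadi, Chatterjee and Kebis proved that $\tilde O(S^3AL^7/\varepsilon^3)$ simulator calls suffice for horizon $L$. They deduced a bound of $\tilde O(S^3AL^7/\varepsilon^{10})$ for unbounded reachability when the expected conditional distance is at most $L$. We improve the finite-horizon bound to $\tilde O(SAL^5/\varepsilon^2)$ with polynomial-time algorithms. This is optimal in $S$, $A$ and $\varepsilon$ up to logarithms, and it gives $\tilde O(SAL^5/\varepsilon^7)$ for unbounded reachability. A second pair of algorithms, which is not computationally efficient, learns unbounded reachability with $\tilde O(S^6AL/\varepsilon^2)$ calls. This is optimal in $A$, $L$ and $\varepsilon$ up to logarithms.

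## 1 Introduction

**Turn-Based Stochastic Games.** In a turn-based stochastic game (TBSG) [4], every state belongs to one of two opponents, Max and Min. The owner of the current state picks an action, which determines the distribution of the next state. Markov decision processes (MDPs) are the one-player case.

**Objectives, Strategies and Values.** Max wants to visit a target set, either eventually or within $L$ steps, and Min wants to prevent this. The value is the probability of success that Max can enforce. A strategy is $\varepsilon$-optimal if it secures the value up to $\varepsilon$ against every opponent.

**PAC Learning and Expected Conditional Distance.** When the transitions are unknown, the players must find $\varepsilon$-optimal strategies from simulated plays, with failure probability at most $p$. For unbounded reachability this requires prior knowledge. One option is a bound on the expected conditional distance (ECD), which measures how long successful plays take. It was introduced for MDPs in [21] and for games in [1].

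**Private and Decentralized Learning.** Asadi, Chatterjee and Kebis [1] proposed a model in which each player runs its own algorithm and sees neither the states nor the actions of its opponent. To our knowledge, their bounds are the best known in this model.

**Motivation.** Those bounds are cubic in the number of states and far from the usual rate $\varepsilon^{-2}$. This raises the following question.

> Does privacy force a superlinear dependence on the number of states or on the ECD, or a rate worse than $\varepsilon^{-2}$?

**Our Contributions.** We show that it forces none of the three. The table counts simulator calls and omits logarithmic factors.

| | Horizon $L$ | ECD at most $L$ |
|---|---|---|
| [1, Theorem 15 and Corollary 16] | $S^3AL^7/\varepsilon^3$ | $S^3AL^7/\varepsilon^{10}$ |
| Theorem 9 and Corollary 10 | $SAL^5/\varepsilon^2$ | $SAL^5/\varepsilon^7$ |
| Theorem 20 (not polynomial time) | | $S^6AL/\varepsilon^2$ |
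| Lower bound (Proposition 8) | $SAL/\varepsilon^2$ | $SAL/\varepsilon^2$ |

As in [1], the players follow a common schedule and share no randomness. The simulator makes resets visible, so resets could be abused to send messages. Our algorithms do not do this: they reset at a fixed step or by coins of predetermined bias, and the number of plays in each part is fixed in advance.

**Technical Contributions.**

- We fix one player's strategy from the first step forwards, while both players keep learning values for the later steps.
- The opponent steers the play towards positions where its value estimates are being exceeded. A single no-regret learner does this for all steps, and its exploration rewards pay for its regret.
- For the ECD bound, we evaluate all positional strategies at once from plays that are mostly short. Random elimination and repeated halving then isolate a near-optimal one.

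**Technical Novelty.** With private states, a player cannot tell whether an action is good or whether the opponent has yet to find its refutation. The algorithm of [1] handles this by repeating a whole backward induction, up to once per state and step. Our forward construction never restarts. It checks each new part of the strategy under all ways of reaching it that the fixed parts allow.

**Related Works.**

- *Public states.* Centralized PAC learning of reachability games is studied in [2, 12]. For episodic games of horizon $H$ with total reward up to $H$, the decentralized V-learning algorithm needs $\tilde O(H^5SA/\varepsilon^2)$ episodes [14]. Replaying earlier strategies [8] leads to $\tilde O(H^6S^2A/\varepsilon^2)$ episodes for Markov coarse correlated equilibria [6, 22]. Regret against an opponent with hidden actions is bounded in [16]. In all these works, the learner observes every state.
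- *Tools for Section 4.* The value updates combine optimistic Q-learning [13] and its two-player version [3] with the growing batches of [24]. The bonus, inversely proportional to the sample size, is the "quasi-optimism" of Lee and Oh [15]. Exponential weights at each state come from [9], and replay from [8, 6, 22]. Fixing a policy forwards in time appears in imitation learning [19].
- *Tools for Section 5.* We use multilevel Monte Carlo [11] and Hellinger arguments in the spirit of [10, 23]. Random elimination has been used to find saddle points of matrices [7, 17].

## 2 Preliminaries

**Notation.** We write $S=|\mathcal S|$ and $A=|\mathcal A|$, and assume $A\ge2$, $L\ge1$ and $\varepsilon,p\in(0,1)$. The notation $\tilde O$ hides powers of logarithms of all parameters, including $1/p$.

### 2.1 Turn-Based Stochastic Games

**Definition 1 (TBSG).** A TBSG consists of a finite state set $\mathcal S=\mathcal S_{\rm Max}\uplus\mathcal S_{\rm Min}$, a finite action set $\mathcal A$, successor distributions $\delta(s,a)$ and an initial distribution $\mu$. We also fix a target set $\mathcal T\subseteq\mathcal S$.

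A strategy maps each history ending in one of the player's states to a distribution over actions. It is *positional* if it always plays one fixed action per state. By Kuhn's theorem, a random choice among strategies is equivalent to a single strategy.

Let $\tau\in\mathbb N\cup\{\infty\}$ be the first time a play visits $\mathcal T$. Reachability is the event $\tau<\infty$, and finite-horizon reachability is the event $\tau\le L$. Both games are determined [4]. We write $\mathrm{Val}$ for the reachability value.

### 2.2 Reinforcement Learning for TBSGs

**Definition 2 (Simulator [1]).** Every play starts from $\mu$, and its start is announced to both players. At each step both learn who owns the current state, but only the owner sees it. The owner either submits an action, which stays private, or resets the play. A visit to $\mathcal T$ is announced and ends the play. Learning stops when both players have proposed a strategy. Each action, reset or proposal counts as one call.

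**Definition 3 (PAC-RL [1]).** A pair of algorithms that interact only with the simulator is *PAC-RL with sample complexity $f$* for a class of games if the following holds for each game in the class. With probability at least $1-p$, learning stops within $f$ calls and both proposed strategies are $\varepsilon$-optimal.

We use the following standard bounds. Here $\mathbb E_k$ is the expectation given everything before the $k$-th variable.

**Lemma 4.** Let $X_1,X_2,\dots$ be an adapted sequence and let $\iota,\kappa>0$. Each statement below holds for all $n$ simultaneously with probability at least $1-e^{-\iota}$, where sums range over $k\le n$.

1. If $\mathbb E_ke^{X_k}\le1$, then $\sum X_k\le\iota$.
2. If $X_k\in[0,1]$, then $\sum X_k\le2\sum\mathbb E_kX_k+\iota$.
3. If $X_k\in[0,1]$, then $\sum\mathbb E_kX_k\le2\sum X_k+2\iota$.
4. If $|X_k|\le1$, then $\sum(\mathbb E_kX_k-X_k)\le\kappa n/2+\iota/\kappa$.

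*Proof.* Item 1 is Ville's inequality. Apply it to $X_k-2\mathbb E_kX_k$, to $\frac12\mathbb E_kX_k-X_k$, and to $\kappa(\mathbb E_kX_k-X_k)-\kappa^2/2$. Its hypothesis follows from convexity in the first two cases and from Hoeffding's lemma in the third. ∎

## 3 Expected Conditional Distance

**Definition 5 (ECD [1]).** Let $\mathrm{BR}(\pi_{\rm Min})$ be the set of best responses of Max for reachability. Then
$$\mathrm{ECD}=\sup_{\pi_{\rm Min}}\ \inf_{\pi_{\rm Max}\in\mathrm{BR}(\pi_{\rm Min})}\mathbb E^{\pi}[\tau\mid\tau<\infty].$$
The expectation is taken to be $0$ if the condition has probability $0$. *PAC-RL with ECD* refers to reachability in the games with $\mathrm{ECD}\le L$, where $L$ is known.

**Theorem 6 ([1, proof of Theorem 14]).** If $\mathrm{ECD}\le L$, then strategies that are $\varepsilon/2$-optimal for horizon $\lfloor2(L+1)/\varepsilon\rfloor$ are $\varepsilon$-optimal for reachability.

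We also need a discounted version. For $\lambda>0$, let $U_\lambda(\pi)=\mathbb E^\pi[e^{-\lambda\tau}]$, and let $\mathrm{Val}_\lambda$ be the value of this payoff. Discounted turn-based games have optimal positional strategies, also when each state has its own nonempty set of allowed actions [20].

**Proposition 7.** If $\mathrm{ECD}\le L$, then every positional $\pi_{\rm Min}$ satisfies
$$\max_{\pi_{\rm Max}}U_\lambda(\pi)\ge\sup_{\pi_{\rm Max}}\mathbb P^\pi(\tau<\infty)-\lambda L .$$
Moreover, $\mathrm{Val}-\lambda L\le\mathrm{Val}_\lambda\le\mathrm{Val}$.

*Proof.* Since $e^{-\lambda\tau}\ge1-\lambda\tau$, we have $U_\lambda(\pi)\ge\mathbb P^\pi(\tau<\infty)-\lambda\,\mathbb E^\pi[\tau\mid\tau<\infty]$. Taking the supremum over best responses gives the first claim. Applying it to an optimal strategy of Min for $U_\lambda$ gives $\mathrm{Val}_\lambda\ge\mathrm{Val}-\lambda L$. Finally, $U_\lambda(\pi)\le\mathbb P^\pi(\tau<\infty)$. ∎

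Our claims of optimality refer to the next bound. It is a routine reduction from bandits, given in Appendix A.

**Proposition 8.** Let $S\ge4$ and $L\ge2\log_2S$, and let $\varepsilon$ and $p$ be below suitable absolute constants. PAC-RL for horizon $L$ and PAC-RL with $\mathrm{ECD}\le L$ both require $\Omega(SAL/\varepsilon^2)$ calls.

## 4 PAC-RL for Finite-horizon Reachability

**Theorem 9.** There is a pair of polynomial-time algorithms that is PAC-RL for finite-horizon reachability with sample complexity
$$O\!\left(\frac{SAL^5}{\varepsilon^2}\log^2\frac{SAL}{\varepsilon p}\right).$$

Together with Theorem 6, this gives the following.

**Corollary 10.** There is a pair of polynomial-time algorithms that is PAC-RL with ECD with sample complexity $\tilde O(SAL^5/\varepsilon^7)$.

**Significance.** Up to logarithms, Theorem 9 saves a factor $S^2L^2/\varepsilon$ over [1]. By Proposition 8, its exponents of $S$, $A$ and $1/\varepsilon$ cannot be lowered.

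We first describe how values are learned, then give the algorithm, and then prove the theorem.

### 4.1 Private Value Tables

**Definition 11 (Expanded Game).** A *position* is a pair $z=(s,t)$ with $0\le t\le L$. It is *terminal* if $s\in\mathcal T$ or $t=L$. Max wins at a terminal position if $s\in\mathcal T$, and Min wins otherwise. Terminal positions have no owner, and any other position belongs to the owner of $s$.

We write plays as $z_0,a_0,z_1,\dots,z_L$, repeating the terminal position if it occurs early. A play that has not reached $\mathcal T$ by step $L$ is reset.

Let $V_i^*(z)$ be the winning probability that player $i$ can enforce from $z$. Let $Q_i^*(z,a)$ be the same quantity after action $a$, and $v_i$ the same quantity from $\mu$. In each case the two players' values sum to $1$.

Let $\mathrm{nx}_i(t)$ be the first of $z_t,z_{t+1},\dots$ that is terminal or belongs to $i$, and put $Y^*_{i,t}=V^*_i(\mathrm{nx}_i(t))$. A move of the opponent cannot decrease $V_i^*$ in expectation. Hence, under any strategies,
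$$\mathbb E[Y^*_{i,t+1}\mid z_0,a_0,\dots,z_t,a_t]\ge Q^*_i(z_t,a_t),\qquad\mathbb E[Y^*_{i,0}]\ge v_i.\tag{1}$$

**Definition 12 (Constants).** Let $K$ be the least positive integer such that $K\ge1280\,SAL^3\iota^2/\varepsilon^2$, where $\iota=\ln(12SA^2LK/p)$. Put
$$N=(L+1)K,\quad\kappa=\frac{\varepsilon}{4(L+1)},\quad\beta=\frac\iota\kappa,\quad\theta=\frac\varepsilon4,\quad\eta=\frac\theta{4L},\quad C=\frac{4AL\iota}\eta,$$
$$\phi(y)=y-\theta y^2,\qquad g_j(r)=r+\theta\,(1-j/L)\,r^2 .$$

Player $i$ keeps a table $Q_i(z,a)$ for its own positions, initially equal to $1$. It sets $V_i(z)=\max_aQ_i(z,a)$ at these positions, and $V_i=V_i^*\in\{0,1\}$ at terminal ones. Its *greedy* strategy plays the first maximizing action. The number $Y_{i,t}=V_i(\mathrm{nx}_i(t))$ depends only on what player $i$ observes.

To *record* step $t$ of a play, the owner $i$ of $z_t$ appends $Y_{i,t+1}$ to the current batch of the pair $(z_t,a_t)$. The batches of each pair have sizes $e_1=2L$ and $e_{m+1}=e_m+\lfloor e_m/(2L)\rfloor$. When batch $m$ is full and has sum $\Sigma$, the player sets
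$$Q_i(z,a)\leftarrow\min\{Q_i(z,a),\ (\Sigma+\beta)/e_m\}.\tag{2}$$
All table entries lie in $[0,1]$ and never increase.

### 4.2 Algorithm

**Algorithm Overview.** A *run* constructs a strategy $\hat\pi$ for one player, the *defender* $d$. The other player is the *challenger* $c$. The players perform two independent runs with opposite roles and then propose their strategies. A run consists of the stages
$$\mathrm{Test}(-1),\ \mathrm{Explore}(0),\ \mathrm{Test}(0),\ \dots,\ \mathrm{Explore}(L-1),\ \mathrm{Test}(L-1).$$
Each stage has $K$ rounds of two plays. In $\mathrm{Explore}(h)$, the challenger learns to reach its positions at step $h$. In $\mathrm{Test}(h)$, it is rewarded when its estimate $V_c$ rises from step $h$ to its next position. Meanwhile the defender learns how to answer a challenger move made at step $h$.

**The Defender's Strategy.** At the start of each play, $\hat\pi$ draws independently, for each $j\ge-1$, a uniform round $k_j$ of $\mathrm{Test}(j)$. When the defender has to move, let $j$ be the last step at which the challenger moved, or $j=-1$ if there is none. Then $\hat\pi$ plays the greedy action of round $k_j$.

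Up to step $h$, this strategy uses only test stages with $j<h$. That part of it is therefore fixed before $\mathrm{Explore}(h)$ begins.

**The Challenger's Rewards.** For each of its positions $z$, the challenger keeps a counter $n(z)$, initially $0$, and weights $w(z,a)$, initially $1$. Its *steering strategy* $\sigma$ chooses actions in proportion to the weights. We write $\sigma^k$ for this strategy in round $k$.

A challenger position at step $j$ is *rare* if $n(z)<C$ at the end of $\mathrm{Explore}(j)$. A play is *live at step $j$* if $z_j$ belongs to the challenger and none of $z_0,\dots,z_{j-1}$ is rare. The reward of a play is
$$r=\begin{cases}C/\max\{C,n(z_h)\}&\text{in }\mathrm{Explore}(h),\text{ if it is live at step }h,\\ \phi(Y_{c,h+1})-\phi(V_c(z_h))&\text{in }\mathrm{Test}(h)\text{ with }h\ge0,\text{ if it is live at step }h\text{ and }z_h\text{ is not rare},\\0&\text{otherwise.}\end{cases}$$
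Thus $|r|\le1$, and the challenger can compute $r$ from its own observations.

**Algorithm 1 (one round of a stage with index $h$).** All quantities are computed from the tables, counters and weights at the start of the round.

1. *Main play.* At steps $t\le h$, the defender follows $\hat\pi$ and the challenger follows $\sigma$. At later steps both are greedy.
2. *Probe play.* The defender behaves as in the main play. The challenger privately draws $j$ uniformly from $\{0,\dots,L-1\}$.
   - If $\mathrm{Explore}(j)$ is not over, it behaves as in the main play and ignores the result.
   - Otherwise it draws a uniform round $k'$ of $\mathrm{Explore}(j)$. It follows $\sigma^{k'}$ before step $j$, acts uniformly at random at step $j$, and afterwards behaves as in the main play.
3. *Updates.*
   - In a test stage, each player records its own steps $t>h$ of the main play.
   - In an exploration stage, the challenger increments $n(z_h)$ if the main play is live at step $h$.
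   - If the probe was not ignored and is live at step $j$, the challenger multiplies $w(z_j,a_j)$ by $\exp(\eta\,g_{j+1/2}(r))$. Here $z_j$, $a_j$ and $r$ are those of the probe.

### 4.3 Proof of Theorem 9

**Overview of the proof.** We fix one run and define a likely event (Lemma 14). Under it, the two tables are nearly optimistic and nearly agree along the main plays (Lemmas 15 and 16). Hence the challenger collects little reward (Lemma 17). No other strategy would have collected much more (Lemma 18), whereas a strategy that exploits $\hat\pi$ would have (Lemma 19).

**Notation.** We write $\mathbb E_k$ for the expectation over the main play of round $k$, given all earlier rounds. Put
$$G_t=Y_{d,t}+Y_{c,t}-1\in[-1,1].$$
For a round $k$ of $\mathrm{Test}(h)$, let $G^k$ be the value of $G_{h+1}$ in its main play. There are $N$ test rounds.

For a challenger position $z$ at step $j$, let
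$$\rho(z)=\frac1K\sum_{k\in\mathrm{Explore}(j)}\mathbb P_k(z_j=z\text{ and the play is live at step }j).$$
This is also the probability that a later probe with index $j$ is live at step $j$ with $z_j=z$.

After a challenger move at step $j$, the strategy $\hat\pi$ uses only indices $k_j,k_{j+1},\dots$, which it has not used before. So consider a round $k$ after $\mathrm{Explore}(j)$ and a play that is live at step $j$ and continues as the main play does. The law of its reward depends on the past only through $(z_j,a_j)=(z,a)$. Write $\mathbb E_{k,z,a}$ for the corresponding expectation, and put
$$D^k(z,a)=\mathbb E_{k,z,a}[g_{j+1}(r)]-\sum_b\sigma^k(b\mid z)\,\mathbb E_{k,z,b}[g_j(r)].$$

Finally, let $\psi(y)=-\kappa^{-1}\ln(1-y+ye^{-\kappa})$ on $[0,1]$. This function is increasing and fixes $0$ and $1$. Hoeffding's lemma gives $\psi(y)\ge y-\kappa/8$.

**Definition 13 (Event $E$).** The event $E$ holds if all the following conditions hold.

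- **(a)** For every pair $(z,a)$, with owner $i$ and step $t$, and every initial segment of each of its batches, $\sum\big(\psi(Q_i^*(z,a))-\psi(Y^*_{i,t+1})\big)\le\beta$.
- **(b)** For every $t<L$, $\sum\big(\psi(Q^*_{i'}(z_t,a_t))-\psi(Y^*_{i',t+1})\big)\le\beta$. The sum is over the plays whose step $t$ is recorded, and $i'$ is the player who does not own $z_t$.
- **(c)** Over the test rounds, $\sum(\mathbb E_kG^k-G^k)\le\kappa N/2+\beta$.
- **(d)** Over the main plays of the exploration rounds, $\sum\mathbb E_k[r]\le2\sum r+2\iota$.
- **(e)** The final counters satisfy $n(z)\le2K\rho(z)+\iota$.
- **(f)** For every challenger position $z$, at step $j$, and every action $a$, $\rho(z)\sum_kD^k(z,a)\le AL\iota/\eta$. The sum is over all rounds after $\mathrm{Explore}(j)$.

**Lemma 14.** The event $E$ has probability at least $1-p/2$.

*Proof.* The function $e^{-\kappa\psi(y)}$ is affine and decreasing in $y$. So (1) gives, for either player,
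$$\mathbb E\big[\exp\big(\kappa\psi(Q_i^*(z_t,a_t))-\kappa\psi(Y^*_{i,t+1})\big)\ \big|\ \text{history up to }a_t\big]\le1 .$$
By Lemma 4(1), condition (a) fails for a given batch, and (b) for a given $t$, with probability at most $e^{-\iota}$. A pair is recorded at most $N\le2LK$ times, so it has at most $K$ nonempty batches. Conditions (c), (d) and (e) are instances of items 4, 3 and 2 of Lemma 4.

For (f), fix $z$ and $a$, and omit $z$ from $\sigma$. Suppose that a probe multiplies $w(z,b)$ by $e^y$, where $y=\eta g_{j+1/2}(r)$. Then
$$\frac{\sigma^k(a)}{\sigma^{k+1}(a)}=\big(1+\sigma^k(b)(e^y-1)\big)e^{-y\mathbf 1[b=a]}\le1+\sigma^k(b)(e^y-1)+\mathbf 1[b=a]\,(e^{-y}-1),$$
where the case $b=a$ uses $1-e^{-y}\le e^y-1$. We have $|y|\le1$ and $y^2\le2\eta^2r^2=\eta\theta r^2/(2L)$. Therefore
$$e^y-1\le y+y^2\le\eta g_j(r),\qquad e^{-y}-1\le-y+y^2\le-\eta g_{j+1}(r).$$
Each action $b$ is probed at $z$ with probability $\rho(z)/(AL)$. So the conditional mean of the ratio above is at most $1-\eta\rho(z)D^k(z,a)/(AL)$.

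Apply Lemma 4(1) to the logarithm of the ratio plus $\eta\rho(z)D^k(z,a)/(AL)$. Since $\sigma(a)$ starts at $1/A$, the logarithms sum to at least $-\ln A$. Hence (f) fails for $(z,a)$ with probability at most $Ae^{-\iota}$.

The total failure probability is at most $(SALK+L+2+SL+SA^2L)e^{-\iota}\le6SA^2LKe^{-\iota}=p/2$. ∎

**Near-optimality of $\hat\pi$.** From now on we assume that $E$ holds.

**Lemma 15.** At all times, $Q_i\ge\psi(Q_i^*)$ for both players. Consequently, $Y_{i,t}\ge\psi(Y^*_{i,t})$ on every possible play.

*Proof.* The second claim follows from the first, since $\psi$ is increasing and fixes $0$ and $1$. The first holds initially. Suppose that it holds until batch $m$ of $(z,a)$ is full. Then (a) gives $\Sigma+\beta\ge e_m\psi(Q_i^*(z,a))$, so the update (2) preserves it. ∎

**Lemma 16.** Over the test rounds, $\sum_k(\mathbb E_kG^k+\kappa/4)\le0.35\,\varepsilon K$.

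*Proof.* Consider a recorded step $t$ with owner $i$. Call $Q_i(z_t,a_t)-Y_{i,t+1}$ its *residual* and $Q_i(z_t,a_t)-\psi(Q_i^*(z_t,a_t))$ its *excess*. Excesses are nonnegative by Lemma 15. Since the owner plays greedily, the residual equals $G_t-G_{t+1}$. Also $G_t=0$ when $z_t$ is terminal. So for $t>h$, the number $G_t$ is the sum of the residuals from step $t$ on.

*One pair.* Fix a pair and an initial segment of its recorded visits. Suppose that the segment meets $M$ batches, with $n_m$ visits of excess $q_m$ in batch $m$. We have
$$e_m\ge2L\,(1+1/(4L))^{m-1}\ge2L\cdot2^{(m-1)/(4L)},$$
and a full batch has size at most $2LK$. Hence $M\le4L\log_2K+2\le6L\iota$.

For $m<M$, the update (2) bounds the sum of the residuals in batch $m$ by $n_m(q_m-q_{m+1})+\beta$. For batch $M$, condition (a) and Lemma 15 give the bound $n_Mq_M+\beta$. Moreover, $n_m-n_{m-1}\le n_m/(2L)$ for $m\ge2$. Summing by parts, the total residual is at most
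$$n_1q_1+\sum_{m=2}^M(n_m-n_{m-1})q_m+M\beta\ \le\ 7L\iota\beta+\frac1{2L}\sum_{m=1}^Mn_mq_m.\tag{3}$$

*All pairs.* Let $B=7SAL^2\iota\beta$. Let $\Gamma_t$ be the total excess recorded at step $t$, and let $\Gamma=\max_{t<L}\Gamma_t$. The rounds of the stages $\mathrm{Test}(h)$ with $h<t$ form an initial segment $\mathcal K_t$ of the test rounds. Summing (3) over the pairs at steps at least $t$, and then separately over all recorded visits, gives
$$\sum_{k\in\mathcal K_t}G_t\le B+\Gamma/2,\qquad\sum_kG^k\le B+\Gamma/2.\tag{4}$$

At a recorded step with owner $i$ and opponent $i'$, we have $Q_i(z_t,a_t)=G_t+1-Y_{i',t+1}$. Also $\psi(Q_i^*)+\psi(Q^*_{i'})\ge1-\kappa/4$. By Lemma 15, the excess is therefore at most
$$G_t+\kappa/4+\psi(Q^*_{i'}(z_t,a_t))-\psi(Y^*_{i',t+1}).$$
Now (b) and (4) give $\Gamma\le B+\Gamma/2+\kappa N/4+\beta$. Substituting in (4) yields $\sum_kG^k\le2B+\kappa N/4+\beta$. By (c),
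$$\sum_k(\mathbb E_kG^k+\kappa/4)\le2B+2\beta+\kappa N\le\frac{128\,SAL^3\iota^2}\varepsilon+\frac{\varepsilon K}4\le0.35\,\varepsilon K.\qquad∎$$

**Lemma 17.** We have
$$\sum_{\text{all }k}\mathbb E_k[g_0(r)]+\sum_{k\in\mathrm{Test}(-1)}\big(\mathbb E_k[Y_{c,0}]-v_c\big)\le\tfrac34\varepsilon K.$$

*Proof.* We first show that each test round contributes at most $\mathbb E_kG^k+\kappa/4$. In $\mathrm{Test}(-1)$, this holds because $r=0$ and $\mathbb E_k[Y_{d,0}]\ge v_d-\kappa/8$, by (1) and Lemma 15.

In $\mathrm{Test}(h)$ with $h\ge0$, let $\mathbb E'$ be the expectation given the play up to step $h$, including $a_h$. By (1) and Lemma 15,
$$\mathbb E'[Y_{i,h+1}]\ge Q_i^*(z_h,a_h)-\kappa/8$$
for both players, unless $z_h$ is terminal, in which case $G^k=0$. So $\mathbb E'G^k+\kappa/4\ge0$ always. This covers the plays whose reward is $0$ by definition.

For the other plays, put $x=V_c(z_h)$ and $Y=Y_{c,h+1}$. Then $r=\phi'(x)(Y-x)-\theta(Y-x)^2$ and $|r|\le|Y-x|$, so
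$$g_0(r)\le\phi'(x)(Y-x).$$
Lemma 15 gives $x\ge Q_c^*(z_h,a_h)-\kappa/8$. Hence
$$\mathbb E'[Y]-x=\mathbb E'G^k+1-\mathbb E'[Y_{d,h+1}]-x\le\mathbb E'G^k+\kappa/4 .$$
The right side is nonnegative and $0\le\phi'(x)\le1$, so it also bounds $\mathbb E'[g_0(r)]$. By Lemma 16, the test rounds contribute at most $0.35\,\varepsilon K$ in total.

In the exploration rounds, the main plays earn at most $1+C(1+\ln K)\le C\iota$ at each of at most $SL$ positions. There $g_0(r)\le2r$. By (d), these rounds contribute at most
$$4SLC\iota+4\iota\le8SLC\iota=512\,SAL^3\iota^2/\varepsilon\le0.4\,\varepsilon K.\qquad∎$$

Now fix the outcome of the run and an arbitrary challenger strategy $\nu$. It may depend on that outcome and on the full history of the play. Let $\mathbb E^\nu_k$ refer to the main play of round $k$ with $\nu$ in place of $\sigma^k$. Put
$$R(\nu)=\frac1K\sum_{\text{test }k}\mathbb E^\nu_k[r]+\mathbb P^{\hat\pi,\nu}(\text{a rare position is visited}).$$
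Let $I_j$ be the indicator that the play is live at step $j$ and $z_j$ is not rare. In what follows, $n(z)$ is the final counter.

**Lemma 18.** $R(\nu)\le\frac1K\sum_{\text{all }k}\mathbb E_k[g_0(r)]$.

*Proof.* Let $m(k)\le L$ be the number of exploration stages completed before round $k$. The reward in round $k$ depends on the challenger's actions only at steps below $m(k)$.

For $j\le m(k)$, let $F^k_j$ be the mean of $g_j(r)$ when the challenger follows $\nu$ before step $j$ and then behaves as in the main play. Thus $F_0^k=\mathbb E_k[g_0(r)]$ and $F^k_{m(k)}\ge\mathbb E^\nu_k[r]$.

For $j<m(k)$, compare $F^k_{j+1}$ with $F^k_j$ given the play up to $z_j$. There are three cases.

- If the challenger does not own $z_j$, the two continuations coincide, and $g_{j+1}\le g_j$.
- If it owns $z_j$ and $I_j=0$, both rewards are $0$.
- If $I_j=1$, the difference is the mean of $D^k(z_j,a_j)$, with $a_j$ chosen by $\nu$.

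The play up to $a_j$ has law $\mathbb P^{\hat\pi,\nu}$, whatever $k$ is. Hence $F^k_{j+1}-F^k_j\le\mathbb E^{\hat\pi,\nu}[I_jD^k(z_j,a_j)]$.

If $z$ is not rare, then $n(z)\ge C\ge2\iota$, so (e) gives $\rho(z)\ge n(z)/(4K)$. Then (f) gives $\sum_kD^k(z,a)\le KC/n(z)$. Summing over $j$ and $k$, we obtain
$$\sum_{\text{all }k}\mathbb E_k^\nu[r]\le\sum_{\text{all }k}\mathbb E_k[g_0(r)]+K\sum_{j<L}\mathbb E^{\hat\pi,\nu}\Big[I_j\frac C{n(z_j)}\Big].\tag{5}$$

Counters only grow, and a play is live at its first rare position. Therefore
$$\sum_{\text{exploration }k}\mathbb E_k^\nu[r]\ge K\sum_{j<L}\mathbb E^{\hat\pi,\nu}\Big[I_j\frac C{n(z_j)}\Big]+K\,\mathbb P^{\hat\pi,\nu}(\text{a rare position is visited}).$$
Subtracting this from (5) proves the lemma. ∎

**Lemma 19.** $(1-\theta)\,\mathbb P^{\hat\pi,\nu}(c\text{ wins})\le R(\nu)+\frac1K\sum_{k\in\mathrm{Test}(-1)}\mathbb E_k[Y_{c,0}]$.

*Proof.* Let $W$ be the final table $V_c$. In $\mathrm{Test}(h)$ we have $V_c(z_h)=W(z_h)$, because step $h$ is never recorded again. We also have $Y_{c,h+1}\ge W(\mathrm{nx}_c(h+1))$, because tables never increase.

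Between a challenger move at step $h$ and $\mathrm{nx}_c(h+1)$, the strategy $\hat\pi$ is the greedy strategy of a uniform round of $\mathrm{Test}(h)$. Since $\phi$ is increasing on $[0,1]$, for $h\ge0$ we get
$$\frac1K\sum_{k\in\mathrm{Test}(h)}\mathbb E_k^\nu[r]\ge\mathbb E^{\hat\pi,\nu}\Big[I_h\big(\phi(W(\mathrm{nx}_c(h+1)))-\phi(W(z_h))\big)\Big].$$
Summed over $h$, the terms inside the expectation telescope to $\phi(W(z'))-\phi(W(\mathrm{nx}_c(0)))$, where $z'$ is the first rare or terminal position. As $\phi\ge0$ and $\phi(1)=1-\theta$,
$$\phi(W(z'))+\mathbf 1[z'\text{ is rare}]\ge(1-\theta)\,\mathbf 1[c\text{ wins}].$$
Finally, $\phi(y)\le y$ and the same description of $\hat\pi$ for $h=-1$ give
$$\mathbb E^{\hat\pi,\nu}[\phi(W(\mathrm{nx}_c(0)))]\le\frac1K\sum_{k\in\mathrm{Test}(-1)}\mathbb E_k[Y_{c,0}].$$
Combining the three displays proves the lemma. ∎

*Proof of Theorem 9.*

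*Correctness.* Under $E$, Lemmas 17–19 show that every $\nu$ wins against $\hat\pi$ with probability at most $v_c+\frac34\varepsilon+\theta=v_c+\varepsilon$. So $\hat\pi$ is $\varepsilon$-optimal. By Lemma 14, both runs succeed with probability at least $1-p$.

*Sample complexity.* The two runs have $4(2L+1)K$ plays of at most $L+1$ calls each, followed by two proposals. Since $K=O(SAL^3\varepsilon^{-2}\log^2(SAL/(\varepsilon p)))$, the bound follows. Each round updates and stores tables of size $O(SAL)$, so the number of arithmetic operations is polynomial. ∎

## 5 PAC-RL with ECD at the Optimal Rate

Truncating at horizon $L/\varepsilon$ turns every factor $L$ in Theorem 9 into a further factor $1/\varepsilon$. We now avoid this loss by working with positional strategies.

**Theorem 20.** There is a pair of algorithms that outputs positional strategies and is PAC-RL with ECD with sample complexity $\tilde O(S^6AL/\varepsilon^2)$.

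**Significance.** With Proposition 8, this determines the sample complexity up to logarithms and a polynomial in $S$. The factor $L^7/\varepsilon^{10}$ in [1] becomes $L/\varepsilon^2$.

### 5.1 Evaluating All Positional Strategies

Here one player keeps a positional strategy fixed. The other player, the *evaluator*, does not know that strategy. We regard $U_\lambda$ as a function of the evaluator's positional strategy $\pi$.

A play has *rate* $\lambda$ if, before each action, the active player resets with probability $1-e^{-\lambda}$. The evaluator also privately *marks* each step with probability $1-e^{-\lambda}$, independently. The target is then reached with probability $U_\lambda$. It is reached after at least one marked step with probability $U_\lambda-U_{2\lambda}$.

**Lemma 21.** Let $\lambda,\zeta,p'\in(0,1]$, and let $P$ be either $U_\lambda$ or $U_\lambda-U_{2\lambda}$. From a predetermined number of plays of rate $\lambda$, the evaluator can compute numbers $\hat P(\pi)\in[0,1]$ with the following guarantee. With probability at least $1-p'$, the plays use $\tilde O(S^2A/(\lambda\zeta^2))$ calls, and
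$$\Big|\sqrt{\hat P(\pi)}-\sqrt{P(\pi)}\Big|\le\zeta\quad\text{for all }\pi.$$

The proof is in Appendix B. We now combine several rates. The point is that a long play has to be observed only rarely, since the resulting error can be absorbed by a small change of the discount.

**Lemma 22.** Let $0<\Delta<\lambda\le1/2$ and $\Delta\le\xi\le1$. From a predetermined schedule of plays, the evaluator can compute numbers $\hat U(\pi)$ with the following guarantee. With probability at least $1-p'$, the plays use $\tilde O(S^2A/(\Delta\xi))$ calls, and
$$U_{\lambda+\Delta}(\pi)-\xi\le\hat U(\pi)\le U_{\lambda-\Delta}(\pi)+\xi\quad\text{for all }\pi.$$

*Proof.* Choose $M\ge1$ with $2^M\lambda\in(1/2,1]$, and put $\alpha=\Delta\xi/(32M^2)$. Write $U_\lambda=\sum_{m=0}^MP_m$, where $P_m=U_{2^m\lambda}-U_{2^{m+1}\lambda}$ for $m<M$ and $P_M=U_{2^M\lambda}$.

Estimate $P_m$ by Lemma 21, with rate $2^m\lambda$, accuracy $\zeta_m=\sqrt{\alpha/(2^m\lambda)}$ and failure probability $p'/(M+1)$. Each level costs $\tilde O(S^2A/\alpha)$ calls. Let $\hat U=\sum_m\hat P_m$.

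Fix $\pi$ and put $D=U_\lambda-U_{\lambda+\Delta}=\mathbb E[e^{-\lambda\tau}(1-e^{-\Delta\tau})]$. For $m<M$, concavity of $1-e^{-x}$ gives
$$P_m=\mathbb E\big[e^{-2^m\lambda\tau}(1-e^{-2^m\lambda\tau})\big]\le\frac{2^m\lambda}\Delta D .$$
Hence
$$|\hat P_m-P_m|\le2\zeta_m\sqrt{P_m}+\zeta_m^2\le2\sqrt{\frac{\alpha D}\Delta}+\frac\alpha\Delta\le\frac DM+\frac{(M+1)\alpha}\Delta .$$
Also $|\hat P_M-P_M|\le2\zeta_M\le2\sqrt{2\alpha}\le\xi/2$. Summing gives $|\hat U-U_\lambda|\le D+\xi$. Finally, $U_\lambda-D=U_{\lambda+\Delta}$, and convexity in $\lambda$ gives $U_\lambda+D\le U_{\lambda-\Delta}$. ∎

### 5.2 Algorithm

**Algorithm Overview.** Again each player is the defender in one of two runs. All strategies are now positional. We write $\pi$ for those of the defender and $\nu$ for those of the challenger. The defender repeatedly halves its set of allowed actions at some state, and keeps the half with the larger estimated value. The challenger does not need to know which actions are allowed.

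**Definition 23 (Constants).** Put $J=S\lceil\log_2A\rceil$, $\xi=\varepsilon/(16J)$ and $\Delta=\xi/L$. For $0\le j\le2J$, the defender's $j$-th payoff is
$$u_j=U_{(8J-2j)\Delta}\ \text{ if it is Max},\qquad u_j=1-U_{(4J+2j)\Delta}\ \text{ if it is Min}.$$
A *box* is a set of defender strategies given by a nonempty set of allowed actions at each state. For a box $X$, positional determinacy allows us to define
$$\mathrm{val}_j(X)=\max_{\pi\in X}\min_\nu u_j(\pi,\nu)=\min_\nu\max_{\pi\in X}u_j(\pi,\nu).$$

All these rates lie in $[\varepsilon/(4L),\varepsilon/(2L)]$, and $u_0\le\dots\le u_{2J}$. Apply Lemma 22 midway between two consecutive rates and shift the estimate by $\xi$. For $0<j<2J$, this lets the defender compute $\underline u(\cdot,\nu)$ against a fixed $\nu$, and the challenger compute $\overline u(\pi,\cdot)$ against a fixed $\pi$, such that
$$u_{j-1}-2\xi\le\underline u\le u_j\le\overline u\le u_{j+1}+2\xi.\tag{6}$$
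Each such *evaluation* fails with probability at most $p'$, which we fix at the end.

**Algorithm 2 (one run).**

*Duel$(X,j)$.* The players have private thresholds $x_d$ and $x_c$. The defender's set of survivors starts as $X$, and the challenger's as the set of all its strategies. They repeat the following $\lceil S\log_2A+\log_2(1/p')\rceil$ times.

1. They independently draw uniform survivors $\pi$ and $\nu$. A player without survivors uses any member of its initial set.
2. The challenger holds $\nu$ while the defender evaluates. The defender deletes every $\pi'$ with $\underline u(\pi',\nu)<x_d$.
3. The defender holds $\pi$ while the challenger evaluates. The challenger deletes every $\nu'$ with $\overline u(\pi,\nu')\ge x_c$.

A player *loses* the duel if it ends without survivors. Each player knows only whether it has lost itself.

*Estimate$(X,j)$.* Each player starts with the interval $[0,1]$. They play $\lceil\log_2(1/\xi)\rceil$ duels, each using the midpoint of its own interval as its threshold. After a duel, the defender keeps its lower half if it lost and its upper half otherwise. The challenger keeps its upper half if it lost and its lower half otherwise. The result is the right endpoint of the defender's final interval.

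*Main loop.* Let $X_0$ contain all defender strategies. For $m=1,\dots,J$:

1. The defender splits $X_{m-1}$ into two boxes, by dividing an action set with at least two elements as evenly as possible. If $X_{m-1}$ is a singleton, both boxes equal $X_{m-1}$.
2. The players run Estimate$(\cdot,2m-1)$ on each box.
3. The defender lets $X_m$ be a box with the larger result.

Each state is split at most $\lceil\log_2A\rceil$ times, so $X_J$ is a singleton $\{\hat\pi\}$. The defender proposes $\hat\pi$ after both runs.

### 5.3 Proof of Theorem 20

**Lemma 24.** Consider Duel$(X,j)$.

1. If $x_d=x_c$, then the probability that all evaluations succeed and nobody loses is at most $p'$.
2. If all evaluations succeed and the defender loses, then $\mathrm{val}_{j-1}(X)\le x_d+2\xi$.
3. If all evaluations succeed and the challenger loses, then $\mathrm{val}_{j+1}(X)\ge x_c-2\xi$.

*Proof.* For item 1, let $x$ be the common threshold. Consider an iteration in which both players have survivors, and let $a$ be the fraction of pairs of survivors with $u_j<x$.

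If the evaluations succeed, then by (6) the defender keeps only strategies with $u_j(\pi',\nu)\ge x$, and the challenger only those with $u_j(\pi,\nu')<x$. The fractions of survivors satisfying these two conditions have means $1-a$ and $a$. They are independent, since the first depends only on $\nu$ and the second only on $\pi$.

Count the pairs of survivors, and set the count to $0$ once an evaluation fails. Its expectation is multiplied by at most $a(1-a)\le1/4$ in each iteration. It starts at no more than $A^S$, so Markov's inequality gives item 1.

If the defender loses, then every $\pi\in X$ has some $\nu$ with $u_{j-1}(\pi,\nu)<x_d+2\xi$. If the challenger loses, then every $\nu$ has some $\pi\in X$ with $u_{j+1}(\pi,\nu)\ge x_c-2\xi$. These give items 2 and 3. ∎

Let $E'$ be the event that all evaluations succeed and every duel with equal thresholds has a loser.

**Lemma 25.** Under $E'$, the result $v$ of Estimate$(X,j)$ satisfies
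$$\mathrm{val}_{j-1}(X)-2\xi\le v\le\mathrm{val}_{j+1}(X)+3\xi.$$

*Proof.* Either $v=1$, or the defender lost a duel with threshold $v$. So Lemma 24(2) gives the lower bound.

The two intervals stay equal as long as each duel has exactly one loser. If this lasts until the end, then the final left endpoint is $0$ or a threshold at which the challenger lost. It is at least $v-\xi$, so Lemma 24(3) gives the upper bound.

Otherwise, consider the first duel without exactly one loser. It has a common threshold $x$, so under $E'$ both players lose it. The defender then keeps its lower half, and Lemma 24(3) gives $v\le x\le\mathrm{val}_{j+1}(X)+2\xi$. ∎

*Proof of Theorem 20.* The two runs contain $\tilde O(S^2)$ evaluations and duels. So we can choose $p'$ with $\log(1/p')=O(\log(SA/(\varepsilon p)))$ such that $E'$ holds in both runs with probability at least $1-p$. Assume that it does.

*Correctness.* The value of a box is the larger of the values of its two parts. So Lemma 25 gives $\mathrm{val}_{2m}(X_m)\ge\mathrm{val}_{2m-2}(X_{m-1})-5\xi$. Since $5J\xi\le\varepsilon/2$,
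$$\min_\nu u_{2J}(\hat\pi,\nu)\ge\mathrm{val}_0(X_0)-\varepsilon/2 .$$
As $\hat\pi$ is positional, this minimum is also the infimum over all strategies of the challenger. Put $\lambda=\varepsilon/(2L)$ and use Proposition 7.

- If the defender is Max, then $\hat\pi$ reaches $\mathcal T$ against every opponent with probability at least $\mathrm{Val}_\lambda-\varepsilon/2\ge\mathrm{Val}-\varepsilon$.
- If it is Min, then $\max_\nu U_\lambda(\nu,\hat\pi)\le\mathrm{Val}_{\lambda/2}+\varepsilon/2\le\mathrm{Val}+\varepsilon/2$. So no opponent reaches $\mathcal T$ with probability above $\mathrm{Val}+\varepsilon$.

*Sample complexity.* Each of the $\tilde O(S^2)$ evaluations uses $\tilde O(S^2A/(\Delta\xi))=\tilde O(S^4AL/\varepsilon^2)$ calls. ∎

**Concluding Remarks.** For learning with bounded ECD and private states, each of the four exponents in the lower bound $SAL/\varepsilon^2$ is attained by one of our algorithms. We do not attain all four at once. Up to logarithms, Theorem 9 leaves a gap of $L^4$ for the finite horizon, and Theorem 20 leaves a gap of $S^5$.

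Two further questions remain. The strategies of Theorem 9 are randomized and remember one random index between moves of the opponent, whereas those of [1] are Markovian. We do not know whether the same bound holds with Markovian output. The algorithms of Theorem 20 handle exponentially many strategies, and we do not know whether their rate is possible in polynomial time.

## A Proofs of Section 3

*Proof of Proposition 8.* By [18, Theorem 1], there are constants $c_1,\varepsilon_1,p_1>0$ with the following property. Let $n\ge2$ and $\varepsilon'<\varepsilon_1$. Suppose that an algorithm finds an $\varepsilon'$-optimal arm among any $n$ Bernoulli arms with probability at least $1-p_1$. Then on some instance it makes at least $c_1n/\varepsilon'^2$ pulls in expectation.

Let $m$ be the largest power of two with $2m+2\le S$, so that $m\ge S/8$. We build a game in which Max owns all states.

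- From the initial state, every action leads with probability $2/L$ to the root of a complete binary tree with $m$ leaves. Otherwise the play stays where it is.
- At an inner node, one action leads to the left child and all others to the right child.
- Each of the $mA$ pairs of a leaf and an action is a Bernoulli arm. Success leads to the target, and failure to a sink.

Any remaining states are unreachable. Always choosing a best arm shows that $\mathrm{ECD}\le L/2+\log_2m+1\le L$. Moreover, an arm is pulled within the horizon $L$ with probability at least $1-(1-2/L)^{L/2}\ge1/2$.

For either objective, an $\varepsilon$-optimal strategy therefore induces a distribution over arms whose mean suboptimality is at most $2\varepsilon$. For the finite horizon, we condition on a timely pull. This distribution can be sampled without pulling any arm.

Run a learner with sample complexity $f$ and $p\le p_1/2$, stop it after $f$ calls, and sample an arm from its output. By Markov's inequality, the arm is $8\varepsilon/p_1$-optimal with probability at least $1-p_1$. Every pull requires leaving the initial state, so the expected number of pulls is at most $2f/L$. Hence $2f/L=\Omega(mA/\varepsilon^2)$. ∎

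## B Proofs of Section 5

We first describe a play of rate $\lambda$ as the evaluator sees it. A *move* is either the start of a play or one of the evaluator's state-action pairs. Its *outcome* has two parts. The first is what comes next: the state in which the evaluator acts again, the target, or a reset. The second is a bit telling whether some step on the way was marked.

There are at most $SA+1$ moves and $2S+4$ outcomes. The opponent is positional, so the outcome of a move $x$ has a fixed law $q_x$, independently of the past.

A *model* is any family $q'=(q'_x)$ of laws on the outcomes. Let $P_{q'}(\pi)$ be the probability, in this model, of the event that defines $P$ in Lemma 21. Thus $P=P_q$. Put
$$H(q_x,q'_x)=1-\sum_o\sqrt{q_x(o)q'_x(o)} .$$
This is the squared Hellinger distance. Its square root is a metric, and it is at most $1$ and at most the Kullback–Leibler divergence. The next lemma is a truncated form of its known subadditivity (compare [10]).

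**Lemma 26.** Let $x_0,\dots,x_{T-1}$ be the moves of a play under $q$ and $\pi$, and let $\chi=\mathbb E\min\{1,\sum_{t<T}H(q_{x_t},q'_{x_t})\}$. Then
$$\Big(\sqrt{P_{q'}(\pi)}-\sqrt{P_q(\pi)}\Big)^2\le44\chi.$$

*Proof.* The number $T$ is almost surely finite because of the resets. Let $o_t$ be the outcome of $x_t$. Put
$$H_t=H(q_{x_t},q'_{x_t}),\qquad Z_t=\prod_{u<t}\sqrt{q'_{x_u}(o_u)/q_{x_u}(o_u)} .$$
Given the past, $Z_{t+1}$ has mean $(1-H_t)Z_t$ and second moment at most $Z_t^2$.

Let $T'$ be the first $t$ such that $Z_t\ge2$, or $\sum_{u<t}H_u\ge1$, or $t=T$. The process $Z$ is bounded in $L^2$, so optional stopping applies. Since $\sum_{t<T'}H_t\le2\min\{1,\sum_{t<T}H_t\}$, it gives
$$1-\mathbb EZ_{T'}=\mathbb E\sum_{t<T'}Z_tH_t\le4\chi,\qquad\mathbb E(Z_{T'}-1)^2\le2-2\,\mathbb EZ_{T'}\le8\chi .$$
For each of the three reasons for stopping,
$$Z_{T'}-Z_T\le2(Z_{T'}-1)^2+2\min\Big\{1,\sum_{t<T}H_t\Big\}.$$
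Hence $1-\mathbb EZ_T\le4\chi+16\chi+2\chi=22\chi$.

Let $a(\omega)$ and $a'(\omega)$ be the probabilities of a complete finite outcome sequence $\omega$ under $q$ and $q'$. Then
$$\sum_\omega\big(\sqrt{a(\omega)}-\sqrt{a'(\omega)}\big)^2\le2-2\,\mathbb EZ_T\le44\chi .$$
Restrict the sum to the event that defines $P$, and apply the triangle inequality in $\ell_2$. ∎

*Proof of Lemma 21.* Let $n$ be the number of plays, and put $\ell=\lceil\ln(3n/p')/\lambda\rceil$. With probability at least $1-p'/3$, no play has more than $\ell$ steps. Then there are at most $n'=n(\ell+1)$ calls and at most $n'$ moves.

Let $\hat q_{x,m}$ be the empirical law of the first $m$ outcomes of $x$. The method of types [5, Theorem 11.2.1] gives
$$\mathbb P\big(\mathrm{KL}(\hat q_{x,m}\,\|\,q_x)>\gamma/m\big)\le(m+1)^{2S+4}e^{-\gamma}.$$
Take $\gamma=(2S+4)\ln(n'+1)+\ln(3(SA+1)n'/p')$. With probability at least $1-p'/3$, we have $H(\hat q_{x,m},q_x)\le\gamma/m$ for all $x$ and all $m\le n'$. Assume that both events hold.

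*The procedure.* Let $m_k(x)$ count the uses of $x$ before play $k$. Let $\mathcal C_k$ be the set of models $q'$ with $H(\hat q_{x,m},q'_x)\le\gamma/m$ for all $x$ and all $1\le m\le m_k(x)$. These sets decrease with $k$ and contain $q$. Let $w_k(\pi)$ be the diameter of $\{\sqrt{P_{q'}(\pi)}:q'\in\mathcal C_k\}$.

In play $k$, the evaluator uses a strategy $\pi_k$ that maximizes $w_k$. It outputs $\hat P=P_{q'}$ for some $q'\in\mathcal C_n$. If a set $\mathcal C_k$ is ever empty, it completes the $n$ plays and answers arbitrarily.

*Its accuracy.* Every $q'\in\mathcal C_k$ satisfies $H(q_x,q'_x)\le4\gamma/\max\{1,m_k(x)\}$. By Lemma 26, $w_k(\pi_k)^2\le176\,\mathbb E_kX_k$, where
$$X_k=\min\Big\{1,\ 4\gamma\sum_x\frac{m_{k+1}(x)-m_k(x)}{\max\{1,m_k(x)\}}\Big\}\le4\gamma\sum_x\min\Big\{1,\frac{m_{k+1}(x)-m_k(x)}{\max\{1,m_k(x)\}}\Big\}.$$
Fix $x$ and consider the last minimum. It equals $1$ in the first play that uses $x$. In each later play it is at most $2\ln(m_{k+1}(x)/m_k(x))$. Hence $\sum_kX_k\le4\gamma(SA+1)(1+2\ln n')$.

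By Lemma 4(3), outside a further event of probability $p'/3$,
$$n\max_\pi w_n(\pi)^2\le\sum_{k\le n}w_k(\pi_k)^2\le176\big(8\gamma(SA+1)(1+2\ln n')+2\ln(3/p')\big).$$
The right side is $O(S^2A\log^2(SAn/(\lambda p')))$. So some $n=\tilde O(S^2A/\zeta^2)$ makes every diameter at most $\zeta$. Since $q\in\mathcal C_n$, the output has the required accuracy. The number of calls is at most $n'=\tilde O(S^2A/(\lambda\zeta^2))$. ∎
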